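\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\stackrel{D}{=}}

\begin{document}

\title{Half a Moment: When the Law of the Energy Kernel Identifies Multivariate Diagonal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,X'$ be independent and identically distributed in $\R^d$, and put $H=\|X+X'\|-\|X-X'\|$ with the Euclidean norm. Energy tests of diagonal symmetry rest on the fact that an integrable $X$ is symmetric exactly when $\E H=0$. We determine how far the moment assumption can be lowered if the whole law of $H$ may be used. When $P(\|X\|>t)=O(t^{-1/2})$, symmetry of $H$ implies symmetry of $X$. For every $d\ge2$ and $0<\beta<1/2$, however, the $d$-variate $t$ density with $\beta$ degrees of freedom can be skewed without changing the law of $H$ at all. Thus, for $d\ge 2$, a finite $p$th moment suffices if and only if $p\ge1/2$. We also show that the empirical likelihood test of Sang and Dang, with subsamples of comparable size, is consistent for tails $o(t^{-1})$ but not against a shifted Cauchy law. The sign-flip energy test is consistent for tails $o(t^{-1/2})$ but, at levels below $1/2$, not against a shifted $t_{1/2}$ law.

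\vskip.2cm
\noindent{\bf Keywords:} Characterization, Diagonal symmetry, Energy distance, Heavy tails, Jackknife empirical likelihood, Spherical harmonics
\end{abstract}

\section{Introduction}

An omnibus test of symmetry needs a quantity that separates the symmetric distributions from all others. Let $X$ have distribution $F$ on $\R^d$, and consider the hypothesis of diagonal symmetry,
\[
H_0:\ X\eqd -X .
\]
Tests built on the energy distance (\cite{SM01,SD19}) average the following function over pairs of observations.

\begin{definition}[Energy kernel]
With $\|\cdot\|$ the Euclidean norm and $X'$ an independent copy of $X$, let
\[
h(x,x')=\|x+x'\|-\|x-x'\|,\qquad H=h(X,X').
\]
\end{definition}

The kernel is odd in each argument, so $H\eqd-H$ under $H_0$. If $\E\|X\|<\infty$, then $\E H\ge0$ by Buja, Logan, Reeds and Shepp (\cite{BLRS94}), and equality characterizes $H_0$ by Sz\'ekely and M\'ori (\cite{SM01}). Lifshits, Schilling and Tyurin (\cite{LST13}) extended the inequality to real continuous negative definite functions. Sang and Dang (\cite{SD19}) turned the characterization into a jackknife empirical likelihood (JEL) test in the sense of \cite{JYZ09}. They proved consistency under a condition that entails $\E\|X\|^2<\infty$.

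These moment assumptions look removable. Criteria that give the characteristic function an integrable weight need no moments (\cite{CMZ19}). The characterizations of two-sample homogeneity by the laws of interpoint distances (\cite{MPB96,BMP25}) assume regularity of densities and do not involve means. Moreover, $|H|\le2\min(\|X\|,\|X'\|)$, so half a moment already makes $H$ integrable; cancellations of this kind were exploited for distance covariance by Janson (\cite{Janson21}). For heavier tails one might truncate $H$, rank its values, or test its entire law for symmetry. On the line the last idea always works, because
\begin{equation}\label{line}
P(H>2t)-P(H<-2t)=\big[P(X>t)-P(X<-t)\big]^2,\qquad t\ge0,\ d=1 .
\end{equation}
This follows from $h(x,x')=2\,\mathrm{sgn}(xx')\min(|x|,|x'|)$, and its integrated form appears in \cite{LST13}.

Our main result is that in every dimension $d\ge2$ no feature of the law of $H$ can replace the mean below half a moment. For each $p<1/2$ we construct two densities with finite $p$th moments, one spherically symmetric and one asymmetric, that give $H$ exactly the same law. The exponent is sharp, since the characterization survives for tails $O(t^{-1/2})$, where $\E H$ may already fail to exist. We know of no earlier example of an asymmetric $X$ with symmetric $H$. The construction rests on a formula for the level sets of $h$, which reduces their action on each odd spherical harmonic to a quadratic form of finite rank. By more standard arguments we also find the tail exponents at which the tests themselves lose consistency: $1$ for the JEL test and $1/2$ for the sign-flip test.

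Section 2 states the results. Section 3 gives an example in closed form and compares the thresholds. Section 4 concludes, and the Appendix contains the proofs.

\section{Main Results}

Write $G(t)=P(\|X\|>t)$. The Fourier representation of the Euclidean norm gives
\begin{equation}\label{fourier}
h(x,x')=\int_{\R^d}\sin\ip{\xi}{x}\,\sin\ip{\xi}{x'}\,w(d\xi),\qquad w(d\xi)=c_d\|\xi\|^{-d-1}d\xi,
\end{equation}
with a constant $c_d>0$; see \cite{LST13}. For an arbitrary $F$ define
\[
\Delta(F)=\int\big(\E\sin\ip{\xi}{X}\big)^2w(d\xi)\in[0,\infty].
\]
This vanishes exactly when the characteristic function is real, that is, under $H_0$. Let $[u]_T=\max(-T,\min(u,T))$.

\begin{theorem}\label{positive}
Let $d\ge1$ and $G(t)=O(t^{-1/2})$. Then $\E[H]_T\to\Delta(F)$ as $T\to\infty$. In particular, $H\eqd-H$ if and only if $X\eqd-X$.
\end{theorem}

Let $f_\beta(x)\propto(1+\|x\|^2/\beta)^{-(\beta+d)/2}$ be the density of the $d$-variate $t_\beta$ law. Its tail $G(t)$ is asymptotic to a positive multiple of $t^{-\beta}$. Our example is a skew-symmetric perturbation of $f_\beta$, of the general form studied in \cite{AC03}.

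\begin{theorem}\label{counter}
Let $d\ge2$ and $0<\beta<1/2$. There is a continuous odd function $\omega:\R^d\to[-\frac12,\frac12]$, not identically zero, such that $H$ has the same law under the asymmetric density $(1+\omega)f_\beta$ as under $f_\beta$.

Furthermore, let $F^*$ have density proportional to $\max(\omega,0)f_\beta$. Then $F^*$ and its reflection in the origin are mutually singular, yet $H$ has the same law under $F^*$ as under their equal mixture.
\end{theorem}

By Theorem \ref{positive}, no such $\omega$ exists for $\beta\ge1/2$. The two theorems and Markov's inequality give the exact moment condition.

\begin{corollary}\label{cor}
Let $d\ge2$ and $p>0$. Symmetry of $H$ implies symmetry of $X$ for every $X$ with $\E\|X\|^p<\infty$ if and only if $p\ge1/2$.

For each $p<1/2$ there is an alternative with a finite $p$th moment and the following property. At every sample size, every level $\alpha$ test of $H_0$ that uses only the values $h(X_1,X_2),h(X_3,X_4),\dots$ of a random sample has power at most $\alpha$.
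\end{corollary}

\begin{remark}\rm
The laws in Theorem \ref{counter} satisfy $\E\psi(H)=0$ for all bounded odd measurable $\psi$ at once. Consider the ordinary JEL test of this equation, computed from all pairs. Whenever the first Hoeffding projection of $\psi\circ h$ is nondegenerate, the Wilks theorem of \cite{JYZ09} shows that its power tends to the nominal level. Theorem \ref{counter} does not restrict procedures that use the joint law of overlapping kernel values, or that transform $\|X+X'\|$ and $\|X-X'\|$ separately.
\end{remark}

We turn to the tests. Fix $\alpha\in(0,1)$ and a sample $X_1,\dots,X_n$ from $F$. The test of \cite{SD19} divides the sample into parts of sizes $n_1$ and $n_2$. Let $U_1$ be the $U$-statistic of the first part with kernel $\|x+x'\|$, and $U_2$ that of the second part with kernel $\|x-x'\|$. The pseudo-values are $\hat V^{(k)}_i=n_kU_k-(n_k-1)U_k^{(-i)}$, where $U_k^{(-i)}$ omits the $i$th observation of part $k$. The log-likelihood ratio is
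\[
l=\inf\Big\{-2\sum_{i=1}^{n_1}\log(n_1p_i)-2\sum_{j=1}^{n_2}\log(n_2q_j):\ \sum_ip_i\hat V^{(1)}_i=\sum_jq_j\hat V^{(2)}_j\Big\},
\]
where $(p_i)$ and $(q_j)$ are probability vectors and $\inf\emptyset=\infty$. The test rejects when $l>\chi^2_{1,1-\alpha}$.

Condition C1 of \cite{SD19} requires the functions $x\mapsto\E\|x\pm X\|$ to have finite variance under $F$. They differ from $\|x\|$ by at most $\E\|X\|$, so C1 forces $\E\|X\|^2<\infty$. We drop it and keep only the other condition of that paper:
\begin{itemize}
\item \textbf{C2.} $n_k/n\to\alpha_k>0$ for $k=1,2$.
\end{itemize}

\begin{theorem}\label{jel}
Let $d\ge1$ and assume \textbf{C2}. Let $F$ be asymmetric with $tG(t)\to K\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $K=0$, then $P(l>\chi^2_{1,1-\alpha})\to1$. This includes every asymmetric $F$ with a finite mean.
\item[(ii)] If $K>0$, then $\limsup_nP(l>\chi^2_{1,1-\alpha})<1$. This includes every nonzero shift of the Cauchy law $t_1$.
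\end{enumerate}
\end{theorem}

Theorem \ref{jel} concerns power only. It does not assert that the chi-square calibration is correct when the variance is infinite.

The unsplit energy statistic can be calibrated for any tail by sign flips. For $\varepsilon\in\{-1,1\}^n$ put
\[
V_n(\varepsilon)=\sum_{i,j=1}^n\varepsilon_i\varepsilon_jh(X_i,X_j),\qquad
\hat p_n=2^{-n}\#\{\varepsilon:V_n(\varepsilon)\ge V_n(\mathbf 1)\}.
\]
Rejecting when $\hat p_n\le\alpha$ gives a test of level $\alpha$. The diagonal terms do not depend on $\varepsilon$, so the corresponding $U$-statistic gives the same test.

\begin{theorem}\label{flip}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $F$ is asymmetric and $G(t)=o(t^{-1/2})$, then $P(\hat p_n\le\alpha)\to1$.
\item[(ii)] If $F$ is a shift of the $t_{1/2}$ law and $\alpha<1/2$, then $\limsup_nP(\hat p_n\le\alpha)<1$.
\end{enumerate}
\end{theorem}

\section{Examples}

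The construction is elementary when $\beta$ is not too close to $1/2$. Take $d=3$ and $0<\beta<2\sqrt5-4\approx0.472$. Put $b=\beta/2$ and
\[
a(z)=\frac{b(b+1)(b+2)\,z^2}{2(1+z)^{b+3}},\qquad
B(z)=\frac1{(1+z)^b}\sqrt{\frac54-\Big(1+\frac{bz}{2(1+z)}\Big)^2}.
\]
The restriction on $\beta$ keeps the radicand bounded away from zero. Let $p_\beta$ be the density of $\|X\|^2$ under $f_\beta$, and write $z=\|x\|^2$ and $u=x/\|x\|$. For small $\delta>0$, the function
\[
\omega(x)=\frac{\delta}{p_\beta(z)}\Big[\frac{\sqrt7}{2}\,a(z)\,(5u_1^3-3u_1)+\sqrt3\,zB''(z)\,u_1\Big],\qquad\omega(0)=0,
\]
has the properties stated in Theorem \ref{counter}. Indeed, it is continuous, odd and bounded by a multiple of $\delta$, and integration by parts gives
\begin{gather*}
\int\Big(1-\frac yz\Big)_+a(z)\,dz=\frac{1}{(1+y)^{b}}\Big(1+\frac{by}{2(1+y)}\Big),\qquad
\int\Big(1-\frac yz\Big)_+^2a(z)\,dz=\frac1{(1+y)^{b}},\\
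\int\Big(1-\frac yz\Big)_+zB''(z)\,dz=B(y).
\end{gather*}
So Lemma \ref{rank} below applies with $m=1$, $\gamma_0=1$ and $\gamma_1=-5/4$. A first harmonic alone would raise $P(H>t)$ for each $t\ge0$, and the third harmonic lowers it by the same amount.

Table \ref{tab} collects the three thresholds. The two tests require a little-$o$ condition, whereas the characterization still holds at the boundary.

\begin{table}[ht]
\centering
\caption{Sufficient tail conditions and laws for which each property fails.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
Property & Holds if $G(t)$ is & Fails for\\\midrule
JEL test is consistent (under \textbf{C2}) & $o(t^{-1})$ & shifted $t_1$\\
Sign-flip test is consistent ($\alpha<1/2$) & $o(t^{-1/2})$ & shifted $t_{1/2}$\\
Law of $H$ identifies symmetry ($d\ge2$) & $O(t^{-1/2})$ & a skewed $t_\beta$, each $\beta<1/2$\\\bottomrule
\end{tabular}
\end{table}

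\section{Conclusion}

On the scale of moments, the consistency theorem of \cite{SD19} extends from two moments to one, and no further. Calibrating the unsplit statistic by sign flips lowers the requirement to half a moment. In dimension two or more, no other functional of the law of the kernel can lower it again, since that law may then coincide with one produced by a symmetric distribution. We have not decided whether the characterization holds for intermediate tails such as $t^{-1/2}(\log t)^\gamma$ with $\gamma>0$.

\section{Appendix}

The letter $C$ denotes positive constants that may change from line to line, and $(x)_j=x(x+1)\cdots(x+j-1)$. In the five lemmas, $d\ge2$, $0<\beta<1/2$, $m\ge1$ is an integer, and
\[
b=\frac\beta2,\qquad\kappa=\frac{d-1}2,\qquad c=\kappa+1,\qquad
\gamma_j=\frac{(-m)_j\,(m+d/2)_j}{(c)_j\,j!}\quad(0\le j\le m).
\]
For an integrable function $a$ on $(0,\infty)$ and $y\ge0$, define
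\[
W_ja(y)=\int_0^\infty\Big(1-\frac yz\Big)_+^{\kappa+j}a(z)\,dz,\qquad
Q_a(y)=\sum_{j=0}^m\gamma_j\,\big(W_ja(y)\big)^2 .
\]
The operators $W_j$ are Williamson transforms (\cite{Williamson56}). The first lemma is a form of the classical equation of a hyperboloid with foci $\pm x$.

\begin{lemma}\label{level}
Let $x,x'\ne0$ have squared norms $z,z'$ and angle $\theta\in[0,\pi]$. For $y\ge0$,
\[
h(x,x')>2\sqrt y\quad\Longleftrightarrow\quad
\theta<\Theta:=\arcsin\sqrt{(1-y/z)_+(1-y/z')_+}\,.
\]
\end{lemma}

\begin{proof}
Put $t=h(x,x')/2$ and $s=(\|x+x'\|+\|x-x'\|)/2$. Then $s^2+t^2=z+z'$ and $st=\ip{x}{x'}$. So $t$ has the sign of $\cos\theta$, and $t^2\le s^2$ are the roots of
\[
q(y)=(z-y)(z'-y)-zz'\sin^2\theta .
\]
Since $q(\min(z,z'))\le0$, the number $\min(z,z')$ lies between the roots. Hence $t>\sqrt y$ exactly when $\cos\theta>0$, $y<\min(z,z')$ and $q(y)>0$.
\end{proof}

Let $\sigma$ be the uniform probability measure on the unit sphere. For each odd $\ell$ fix a real spherical harmonic $Y_\ell$ of degree $\ell$ with $\int Y_\ell^2d\sigma=1$. We use coordinates $x=\sqrt z\,u$ with $\|u\|=1$.

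\begin{lemma}\label{rank}
Let $a,\tilde a$ be real integrable functions with $Q_a+(W_0\tilde a)^2=0$ on $[0,\infty)$. Let $\nu$ be the odd signed measure
\[
\nu(dx)=\big[a(z)Y_{2m+1}(u)+\tilde a(z)Y_1(u)\big]\,dz\,\sigma(du).
\]
If $F_0$ is a symmetric distribution and $F=F_0+\delta\nu$ is a distribution, then $H$ has the same law under $F$ and $F_0$.
\end{lemma}

\begin{proof}
The Funk--Hecke formula (\cite[Section 3.4]{Groemer96}) states that
\[
\int1\{\angle(u,u')<\Theta\}\,Y_\ell(u')\,\sigma(du')=k_d\,Y_\ell(u)\int_0^\Theta P_\ell(\cos\theta)\sin^{d-2}\theta\,d\theta .
\]
Here $k_d>0$ depends only on $d$, and $P_\ell$ is the Gegenbauer polynomial of dimension $d$ with $P_\ell(1)=1$; for $d=2$, $P_\ell(\cos\theta)=\cos\ell\theta$. In odd degree these polynomials have the standard expansion
\[
P_{2m+1}(\cos\theta)=\cos\theta\sum_{j=0}^m\frac{(-m)_j(m+d/2)_j}{(\kappa)_j\,j!}\sin^{2j}\theta .
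\]
Integrating term by term and using $(\kappa)_j(\kappa+j)=\kappa(c)_j$, we obtain
\[
\int_0^\Theta P_{2m+1}(\cos\theta)\sin^{d-2}\theta\,d\theta=\frac1{2\kappa}\sum_{j=0}^m\gamma_j(\sin^2\Theta)^{\kappa+j}.
\]
For $\ell=1$ the integral is $(\sin^2\Theta)^\kappa/(2\kappa)$. By Lemma \ref{level}, $\sin^2\Theta$ is the product of a function of $z$ and the same function of $z'$. Since $Y_1$ and $Y_{2m+1}$ are orthogonal,
\[
(\nu\otimes\nu)\{h>2\sqrt y\}=\frac{k_d}{2\kappa}\Big[Q_a(y)+\big(W_0\tilde a(y)\big)^2\Big]=0,\qquad y\ge0 .
\]
Reflecting $x'$ gives $(\nu\otimes\nu)\{h<-2\sqrt y\}=0$. The total mass of $\nu\otimes\nu$ is also zero, so its image under $h$ vanishes.

For bounded measurable $\psi$, the function $x'\mapsto\int\psi(h(x,x'))F_0(dx)$ is even, and thus has $\nu$-integral zero. The two cross terms in $F\otimes F$ therefore have zero image as well.
\end{proof}

To use Lemma \ref{rank} we need a profile $a$ with $Q_a<0$ everywhere. The next lemma settles the sign for pure powers. It is the only step that uses $\beta<1/2$.

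\begin{lemma}\label{sign}
For all sufficiently large odd $m$,
\[
M(\zeta):=\sum_{j=0}^m\gamma_j\,\frac{(c)_j^2}{(c+\zeta)_j^2}<0\qquad\text{for every }\zeta\in[0,b].
\]
\end{lemma}

\begin{proof}
Sheppard's transformation of a terminating hypergeometric series (\cite[Section 3.3]{AAR99}) is
\[
{}_3F_2\Big({-m,\,A,\,B\atop D,\,E};1\Big)=\frac{(D-A)_m(E-A)_m}{(D)_m(E)_m}\;
{}_3F_2\Big({-m,\ A,\ A+B-D-E-m+1\atop A-D-m+1,\ A-E-m+1};1\Big).
\]
For $\zeta>0$ take $A=c$, $B=m+d/2=m+c-\frac12$ and $D=E=c+\zeta$. The left side is then $M(\zeta)$. Put $s=\frac12-2\zeta$, so that $s\ge\frac12-\beta>0$. From $(-m)_j=(-1)^jm!/(m-j)!$ and $(1-m-\zeta)_j=(-1)^j(\zeta)_m/(\zeta)_{m-j}$ we get
\begin{equation}\label{alt}
M(\zeta)=\frac{m!}{(c+\zeta)_m^2}\sum_{j=0}^m(-1)^j\pi_j\tau_{m-j},\qquad
\pi_j=\frac{(c)_j(s)_j}{j!},\quad\tau_k=\frac{(\zeta)_k^2}{k!}.
\end{equation}
By continuity this also holds at $\zeta=0$. We show that the term $j=m$ dominates.

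As $\zeta<1/4$, we have $\tau_1\le1/16$, and $(\zeta+k-1)^2/k\le k-1$ for $k\ge2$. Hence $\tau_k\le(k-1)!/16$ for $k\ge1$. Also $\pi_j/\pi_{j-1}=(c+j-1)(s+j-1)/j\ge j-1$. For $1\le k\le m-1$ it follows that
\[
\frac{\pi_m}{\pi_{m-k}}\ge(m-1)(m-2)\cdots(m-k)\ge(m-1)\,(k-1)!,
\]
and so $\sum_{k=1}^{m-1}\pi_{m-k}\tau_k\le\pi_m/16$.

Finally, $\pi_m\ge s\,(m-1)!\,(c)_m/m!$. Since $c\ge3/2$, the ratio $(c)_m/m!$ tends to infinity. Once it exceeds $1/(\frac12-\beta)$, we have $\pi_0\tau_m\le\pi_m/16$ for all $\zeta\in[0,b]$. For odd $m$ the sum in (\ref{alt}) is then at most $-\frac78\pi_m<0$.
\end{proof}

A pure power is not integrable at the origin. We therefore let the exponent move slowly from $0$ to $b$.

\begin{lemma}\label{profile}
Fix $m$ as in Lemma \ref{sign}. There is a smooth probability density $a$, zero on $(0,1]$ and proportional to $z^{-b-1}$ for large $z$, such that $Q_a<0$ on $[0,\infty)$. The function $B=\sqrt{-Q_a}$ is smooth on $[0,\infty)$ and proportional to $y^{-b}$ for large $y$.
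\end{lemma}

\begin{proof}
Choose a smooth $\lambda:\R\to[0,b]$ equal to $0$ on $(-\infty,0]$ and to $b$ on $[1,\infty)$. For $\eta>0$ put
\[
S(z)=\exp\Big(-\int_{-\infty}^{\log z}\lambda(\eta v)\,dv\Big),\qquad a=-S'.
\]
Then $S=1$ on $(0,1]$ and $S(z)$ is proportional to $z^{-b}$ for large $z$, so $a$ has the stated form. For $y>0$, integration by parts and the substitution $r=y/z$ give
\begin{equation}\label{parts}
W_ja(y)=(\kappa+j)\int_0^1(1-r)^{\kappa+j-1}S(y/r)\,dr .
\end{equation}
Let $\zeta=\lambda(\eta\log y)$. Since $\lambda$ is Lipschitz and $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$,
\[
\big|S(y/r)/S(y)-r^\zeta\big|\le C\eta\log^2r,\qquad0<r<1 .
\]
Inserting this in (\ref{parts}) and evaluating a beta integral, we find, uniformly in $y>0$,
\[
\frac{W_ja(y)}{S(y)}=g(\zeta)\frac{(c)_j}{(c+\zeta)_j}+O(\eta),\qquad g(\zeta)=\frac{\Gamma(c)\Gamma(1+\zeta)}{\Gamma(c+\zeta)} .
\]
Therefore $Q_a(y)/S(y)^2=g(\zeta)^2M(\zeta)+O(\eta)$. By Lemma \ref{sign}, $g^2M$ has a negative maximum on $[0,b]$. Fix $\eta$ so small that $Q_a/S^2$ is bounded above by a negative constant. Letting $y\downarrow0$ gives $Q_a(0)<0$ too.

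Each function $z^kS^{(k)}(z)$ is bounded, so (\ref{parts}) can be differentiated any number of times on $(0,\infty)$. On $[0,1)$, smoothness of $W_ja$ follows from its definition, since $a$ vanishes on $(0,1]$. By (\ref{parts}), $W_ja(y)$ is proportional to $y^{-b}$ for large $y$. The claims about $B$ follow.
\end{proof}

The last lemma inverts $W_0$ by fractional differentiation. Signed profiles are allowed, so $B$ need not be monotone.

\begin{lemma}\label{invert}
For $B$ as in Lemma \ref{profile}, there is a continuous $\tilde a$ with $W_0\tilde a=B$ and $|\tilde a(z)|\le Cz^\kappa(1+z)^{-b-c}$.
\end{lemma}

\begin{proof}
Let $\phi=(-1)^{d+1}B^{(d+1)}$, so that $|\phi(s)|\le C(1+s)^{-b-d-1}$. Define
\[
\tilde a(z)=\frac{z^\kappa}{\Gamma(c)^2}\int_z^\infty(s-z)^\kappa\phi(s)\,ds .
\]
This function is continuous, and it satisfies the stated bound because $d+1=2c$. In particular it is integrable. By Fubini's theorem and the beta integral,
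\[
W_0\tilde a(y)=\frac1{\Gamma(c)^2}\int_y^\infty\phi(s)\int_y^s(z-y)^\kappa(s-z)^\kappa\,dz\,ds
=\frac1{d!}\int_y^\infty(s-y)^d\phi(s)\,ds .
\]
Repeated integration by parts shows that this equals $B(y)$, since $s^kB^{(k)}(s)\to0$ at infinity for each $k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
Choose $K$ with $G(t)\le Kt^{-1/2}$ for all $t>0$. Let $F_T$ be $\sqrt T$ times the law of $X/T$, restricted to $\R^d\setminus\{0\}$. Then $F_T\{\|x\|>r\}\le Kr^{-1/2}$ for all $r,T>0$. Define
\[
k(x,x')=[h(x,x')]_2-\int_{\|\xi\|>1}\sin\ip\xi x\sin\ip\xi{x'}\,w(d\xi).
\]
The measure $w$ is finite outside every neighborhood of the origin. So $k$ is bounded, continuous and odd in each argument, and scaling gives
\begin{equation}\label{split}
\E[H]_{2T}=\int_{\|\xi\|>1/T}\big(\E\sin\ip\xi X\big)^2w(d\xi)+\iint k\,dF_T\,dF_T .
\end{equation}
The first term increases to $\Delta(F)$.

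Put $\varrho(x)=\min(\|x\|,\|x\|^{1/4})$. If $\|x\|\le1$, then $|h(x,x')|\le2$, and (\ref{fourier}) gives
\[
|k(x,x')|\le C\|x\|\int_0^1\min(r\|x'\|,1)\,\frac{dr}r\le C\varrho(x)\varrho(x').
\]
By symmetry and boundedness of $k$, the bound $|k(x,x')|\le C\varrho(x)\varrho(x')$ holds everywhere. Moreover,
\[
\int_{\|x\|\le r}\varrho\,dF_T\le2Kr^{1/2},\qquad\int_{\|x\|>r}\varrho\,dF_T\le2Kr^{-1/4}\qquad(r>0).
\]
Thus the measures $\varrho\,dF_T$ are uniformly bounded and tight on $\R^d\setminus\{0\}$. In particular the last term of (\ref{split}) is bounded, which settles the case $\Delta(F)=\infty$.

Suppose that $\Delta(F)<\infty$. Every sequence $T\to\infty$ has a subsequence along which $\varrho\,dF_T$ converges weakly on $\R^d\setminus\{0\}$ to a finite measure $\varrho\,dF_\infty$. Since $|\sin\ip\xi x|\le(1+\|\xi\|)\varrho(x)$, along this subsequence
\[
s_T(\xi):=\int\sin\ip\xi x\,dF_T\ \longrightarrow\ s(\xi):=\int\sin\ip\xi x\,dF_\infty .
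\]
For each $R>0$, scaling and the finiteness of $\Delta(F)$ give
\[
\int_{\|\xi\|\le R}s_T^2\,dw=\int_{\|\xi\|\le R/T}\big(\E\sin\ip\xi X\big)^2w(d\xi)\to0 .
\]
By Fatou's lemma, $s=0$ almost everywhere. Every odd smooth function with compact support is the sine transform of a Schwartz function, so its $F_\infty$-integral is zero by Fubini's theorem. Hence $F_\infty$ is symmetric.

The function $k(x,x')/(\varrho(x)\varrho(x'))$ is bounded and continuous for $x,x'\ne0$. The last term of (\ref{split}) therefore converges along the subsequence to $\iint k\,dF_\infty dF_\infty=0$. As the original sequence was arbitrary, $\E[H]_T\to\Delta(F)$.

If $H\eqd-H$, then $\E[H]_T=0$ for all $T$, so $\Delta(F)=0$ and $X\eqd-X$. The converse holds because $h$ is odd in each argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Take $m$, $a$ and $\tilde a$ from Lemmas \ref{sign}--\ref{invert}. Then $Q_a+(W_0\tilde a)^2=0$. In our coordinates $f_\beta(x)\,dx=p_\beta(z)\,dz\,\sigma(du)$, where $p_\beta(z)$ lies between two positive multiples of $z^{d/2-1}(1+z)^{-b-d/2}$. Consequently,
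\[
|a(z)|+|\tilde a(z)|\le C\sqrt{\frac z{1+z}}\;p_\beta(z).
\]
Define $\omega(0)=0$ and
\[
\omega(x)=\delta\,\frac{a(z)Y_{2m+1}(u)+\tilde a(z)Y_1(u)}{p_\beta(z)} .
\]
This function is continuous and odd, and $|\omega|\le1/2$ for small $\delta>0$. It is not identically zero, because $a\ne0$ and the two harmonics are orthogonal. Since $\omega f_\beta\,dx=\delta\nu$, Lemma \ref{rank} proves the first assertion.

The law $F^*$ is carried by $\{\omega>0\}$ and its reflection by $\{\omega<0\}$. As $\max(\omega,0)=(|\omega|+\omega)/2$, the law $F^*$ differs from the equal mixture of the two by a multiple of $\nu$. Lemma \ref{rank} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jel}]
Let $R^{(k)}_i$ be the norms of the observations in part $k$, and let $\bar R_k$ be their average. The kernels $r_\pm(x,x')=\|x\pm x'\|-\|x\|-\|x'\|$ satisfy $|r_\pm|\le2\min(\|x\|,\|x'\|)$. As $G(t)^2=O(t^{-2})$, they have finite moments of order $3/2$. So $H=r_+-r_-$ is integrable, and $\E H=\Delta(F)\in(0,\infty)$ by Theorem \ref{positive}. The law of large numbers for $U$-statistics gives
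\begin{equation}\label{D}
U_1-U_2=2(\bar R_1-\bar R_2)+\Delta(F)+o_P(1).
\end{equation}

Pseudo-values are linear in the kernel. Hence $\hat V^{(k)}_i=2R^{(k)}_i+e^{(k)}_i$, where $e_i^{(k)}$ is a pseudo-value for $r_+$ or $r_-$. It equals twice the average of that kernel over the pairs containing $i$, minus its average over the other pairs. Thus $\E|e^{(k)}_i|^{3/2}\le C$, and
\begin{equation}\label{e}
\Big(\sum_{k,i}|e^{(k)}_i|^2\Big)^{1/2}\le\Big(\sum_{k,i}|e^{(k)}_i|^{3/2}\Big)^{2/3}=O_P(n^{2/3}).
\end{equation}

(i) With probability tending to one, all the norms are at most $n$. Also $\E\min(\|X\|,n)^2=\int_0^n2tG(t)\,dt=o(n)$. The inequalities of Chebyshev and Markov now give $\bar R_1-\bar R_2=o_P(1)$ and $\sum_i\|X_i\|^2=o_P(n^2)$. By (\ref{D}) and (\ref{e}),
\[
U_1-U_2=\Delta(F)+o_P(1),\qquad\sum_{k,i}\big(\hat V^{(k)}_i\big)^2=o_P(n^2).
\]
Fix $L>0$ and put $\varphi(t)=t-1-\log t\ge0$. If $l<L$, some feasible weights satisfy $\sum_i\varphi(n_1p_i)+\sum_j\varphi(n_2q_j)<L/2$. On $\{\varphi\le L/2\}$ we have $(t-1)^2\le C_L\varphi(t)$. The constraint and the Cauchy--Schwarz inequality then yield
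\[
|U_1-U_2|=\Big|\sum_i\Big(p_i-\frac1{n_1}\Big)\hat V^{(1)}_i-\sum_j\Big(q_j-\frac1{n_2}\Big)\hat V^{(2)}_j\Big|
\le\frac{C_L'}n\Big(\sum_{k,i}\big(\hat V^{(k)}_i\big)^2\Big)^{1/2}.
\]
The right side is $o_P(1)$ and $\Delta(F)>0$. Hence $P(l<L)\to0$.

(ii) Fix $A>1/\min(\alpha_1,\alpha_2)$. Let $\mathcal A_n$ be the event that, for $k=1,2$, exactly one norm in part $k$ exceeds $n$, and that this norm lies in $(An_k,(A+1)n_k]$. Then
\[
P(\mathcal A_n)\to e^{-K}\Big(\frac K{A(A+1)}\Big)^2>0 .
\]
In particular, (\ref{D}) and (\ref{e}) remain valid conditionally on $\mathcal A_n$. Given this event, the other $n-2$ norms are independent with the law of $\|X\|$ conditioned on $\|X\|\le n$. That law has mean $O(\log n)$ and second moment $O(n)$, and does not depend on $A$. The two large norms together contribute at most $1$ to $|\bar R_1-\bar R_2|$. By Chebyshev's inequality and (\ref{D}), there is $C_0$, independent of $A$, such that
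\[
P\big(|U_1-U_2|\le C_0\mid\mathcal A_n\big)\ge3/4\qquad\text{for large }n .
\]

Given $\mathcal A_n$, we also have $\max_i\hat V^{(1)}_i\ge2An_1-o_P(n)$ and $\min_i\hat V^{(1)}_i\le U_1=o_P(n)$. So with conditional probability at least $1/2$, these two pseudo-values differ by at least $An_1$ and $|U_1-U_2|\le C_0$. In that case, for $A>C_0$, the constraint can be met by giving them weights $(1\pm\delta)/n_1$ with $|\delta|\le C_0/A$ and leaving all other weights uniform. Then $l\le-2\log(1-C_0^2/A^2)$, which is below $\chi^2_{1,1-\alpha}$ if $A$ is large. The acceptance probability is therefore at least $P(\mathcal A_n)/2$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flip}]
By (\ref{fourier}),
\begin{equation}\label{V}
V_n(\varepsilon)=\int\Big(\sum_i\varepsilon_i\sin\ip\xi{X_i}\Big)^2w(d\xi)\ge0 .
\end{equation}

(i) The strong law, Fubini's theorem and Fatou's lemma give $\liminf_nn^{-2}V_n(\mathbf 1)\ge\Delta(F)>0$ almost surely. The average of $V_n(\varepsilon)$ over $\varepsilon$ is $2\sum_i\|X_i\|$, so Markov's inequality gives $\hat p_n\le2\sum_i\|X_i\|/V_n(\mathbf 1)$. The tail condition implies $nG(n^2)\to0$ and $\E\min(\|X\|,n^2)=o(n)$. Hence $\sum_i\|X_i\|=o_P(n^2)$, and $\hat p_n\to0$ in probability.

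(ii) Write $X_i=\mu+Z_i$ with $Z_i\sim t_{1/2}$, and fix $A>1$. Let $\mathcal A_n$ be the event that exactly two of the $Z_i$ have norm above $n^2$, that both of these norms exceed $An^2$, and that the angle between the two vectors is at least $3\pi/4$. The direction of $Z_i$ is uniform and independent of its norm, and $\sqrt t\,P(\|Z_i\|>t)$ has a positive finite limit. So $P(\mathcal A_n)$ has a positive limit.

Label the two observations $1$ and $2$. For large $n$, the vectors $X_1,X_2$ have norms at least $An^2/2$ and angle at least $2\pi/3$. Therefore
\[
h(X_1,X_2)=\frac{4\ip{X_1}{X_2}}{\|X_1+X_2\|+\|X_1-X_2\|}\le-\frac12\min(\|X_1\|,\|X_2\|)\le-\frac{An^2}4 .
\]
Use $|h(X_i,X_j)|\le2\|X_j\|$, and apply (\ref{V}) to the remaining observations. For every $\varepsilon$ with $\varepsilon_1\varepsilon_2=-1$ we obtain
\[
V_n(\varepsilon)-V_n(\mathbf 1)\ge An^2-N_n,\qquad
N_n=16\sum_{j\ge3}\|X_j\|+\sum_{i,j\ge3}h(X_i,X_j)\ge0 .
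\]

Given $\mathcal A_n$, the remaining observations are independent. Their common law is bounded, symmetric about $\mu$ and independent of $A$, and its mean norm is $O(n)$. Under this law $|\E\sin\ip\xi{X_j}|\le|\sin\ip\xi\mu|$, so (\ref{fourier}) gives $\E h(X_i,X_j)\le h(\mu,\mu)=2\|\mu\|$ for $i\ne j$. Thus $\E(N_n\mid\mathcal A_n)\le C_1n^2$, with $C_1$ independent of $A$.

Take $A>\max(1,2C_1)$. With conditional probability at least $1/2$ we have $N_n\le An^2$, and then $\hat p_n\ge1/2>\alpha$. The acceptance probability stays bounded away from zero.
\end{proof}

\end{document}
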